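\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{proofnote}{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CY}{C\setminus Y}
\newcommand{\Wg}{W_{\mathrm{gate}}}
\newcommand{\Wu}{W_{\mathrm{up}}}
\newcommand{\Wd}{W_{\mathrm{down}}}

\title{Equivalence of Context and Parameter Updates\\ from Output Controllability Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goldwaser, Munn, Gonzalvo and Dherin proved that, at a given token, a patch to the MLP of a residual transformer block can reproduce the effect of a context exactly. They assume that the inner function of the MLP is \emph{input-controllable}, that the outer function is \emph{output-controllable}, and that the activations are non-zero. Their proof first restores the hidden activation and then repairs the residual path. We give a one-step proof: leave the hidden activation as it is, and ask the outer function for the whole difference between the two block outputs. The inner function may then be arbitrary. The same step handles parallel blocks, and it handles deep networks without induction. One formula gives the patch for biases, output matrices, RMSNorm scales and mixtures of experts. We also recover the original Gemma formulas and cover the case of a vanishing activation, the only case in which input controllability has a role.
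\end{abstract}

\section{Introduction}

A language model can pick up a task from its prompt while its weights stay fixed \cite{brown}. Could a change of weights have had the same effect as the prompt? For one token and a vanilla transformer block, Dherin et al.~\cite{dherin} showed that it could. Goldwaser et al.~\cite{gmgd} carried this result over to the gated, normalized, bias-free blocks of current models.

Their main result is a unified theorem \cite[Theorem~3]{gmgd} about blocks that send an attention output $v$ to $v+g(f(v;\theta_f);\theta_g)$. Suppose that $\theta_f$ can imitate any change in the input of $f$, that $\theta_g$ can produce any change in the output of $g$, and that the activations are non-zero. Then a patch to the parameters compensates exactly for deleting context. The proof follows the context along both of its routes to the output, through $f$ and through the skip connection, and corrects each with its own patch.

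There is no need to separate the two routes. Deleting context leaves the block output short by some vector $e$. By hypothesis, $\theta_g$ can add any vector to that output, so it can add $e$. This is the entire proof. Our contributions are the following.
\begin{itemize}
\item For a Gemma block, we show that patching the output scale is enough, and we recover the three patches of \cite{gmgd} (\textbf{Theorem~\ref{thm:gemma}} in Section~\ref{sec:gemma}).
\item For a deep network, we replace the induction over layers by one patch to the last block (\textbf{Theorem~\ref{thm:deep}} in Section~\ref{sec:deep}).
\item We prove the \textbf{unified theorem} in one step and with no controllability assumption on $f$ (\textbf{Theorem~\ref{thm:main}} in Section~\ref{sec:general}). The original statement follows at full strength (Corollary~\ref{cor:original}). That section can be read on its own.
\item We obtain the architectures treated in \cite{gmgd} from a single two-line lemma (Appendix~\ref{app:proofs}), where the original uses seven lemmas.
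\end{itemize}

\section{Background}

The earlier proofs of context--parameter equivalence that we know all begin by matching pre-activations. If a matrix $W$ receives $z_C$ with the context and $z\neq0$ without it, then adding $W(z_C-z)z^\top/\|z\|^2$ to $W$ restores its output. This rank-1 patch is due to Dherin et al.~\cite{dherin}, who pair it with a bias patch for the skip connection. Innocenti and Achour~\cite{innocenti} use the same pair for Pre-LayerNorm blocks at any depth and position. Goldwaser et al.~\cite{gmgd} abstract the two patches into input and output controllability, and we adopt their definitions. Mazzawi et al.~\cite{mazzawi} fit approximate, reusable patches by least squares. Their target for Gemma's down projection includes a difference of MLP outputs, but they patch the input matrices as well.

Two passages of \cite{gmgd} are the closest precursors of our argument. Their Lemma~7 uses output controllability alone for parallel blocks, where the context does not reach the MLP input. We observe that it also suffices when the context does reach that input. Their Section~3.3 remarks, without a formal statement, that the final layer can absorb the context, and their Appendix~C.4 tests this numerically. Theorem~\ref{thm:deep} makes that remark precise.

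Writing an output error into the last matrix of an MLP is a standard idea in model editing, notably in ROME~\cite{rome} and MEMIT~\cite{memit}. Adila et al.~\cite{adila} use the difference of block outputs as an ideal steering vector, because it accounts for the MLP and the skip connection together. Skianis and Likas~\cite{skianis} mention a 2026 method of Merzin et al., In-Context Compilation, that writes a context's activation shift into the weights in closed form; we know it only from their description. The linear formula in Appendix~\ref{app:proofs} is Kaczmarz's projection step~\cite{kaczmarz}. We claim none of these devices. Our point is that correcting the output proves the theorem of \cite{gmgd} directly and removes one of its two structural hypotheses.

\section{Results: Implicit Updates from the Output Error}

Fix a token $x$, a context $C$ and a part $Y$ of $C$ to be deleted. Let $A$ denote the attention sub-layer, including its skip connection, and let $T$ denote the whole block. Both take values in $\R^d$. Put
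\[
v_C=A(C,x),\qquad v=A(\CY,x),\qquad e=T(C,x)-T(\CY,x).
\]
We call $e$ the \emph{output error}. A patch is \emph{exact} if the patched block $T'$ satisfies $T'(\CY,x)=T(C,x)$. As in \cite{gmgd}, a patch may depend on $x$, $C$ and $Y$, and distinct components have separate parameters.

\subsection{The Gemma Block}
\label{sec:gemma}

Write $\odot$ and $\oslash$ for entrywise product and quotient. Let $z_C$ and $z$ be the RMS-normalized versions of $v_C$ and $v$. A Gemma block~\cite{gemma} computes
\begin{align*}
T(C,x)&=v_C+m\odot h_C, & h_C&=F(\Wg z_C,\Wu z_C),\\
T(\CY,x)&=v+m\odot h, & h&=F(\Wg z,\Wu z).
\end{align*}
Here $m$ is the trainable output scale, and $F(a,b)$ is the unscaled RMS normalization of $\Wd(\mathrm{GeLU}(a)\odot b)$. The form of $F$ will not matter.

\begin{theorem}[Equivalence for One Block]
\label{thm:gemma}
The following patches are exact.
\begin{enumerate}
\item[(a)] If $h$ has no zero entry, the single patch $\Delta m=e\oslash h$.
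\item[(b)] If $z\neq0$ and $h_C$ has no zero entry, the patch of \cite[Theorem~1]{gmgd}:
\[
\Delta W=\frac{W(z_C-z)z^\top}{\|z\|^2}\quad\text{for }W\in\{\Wg,\Wu\},
\qquad \Delta m=(v_C-v)\oslash h_C .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Changing $m$ changes neither $v$ nor $h$, so the patch adds $(e\oslash h)\odot h=e$ to the output.

(b) Since $(W+\Delta W)z=Wz_C$, the matrix patches turn $h$ into $h_C$ and leave an output error of $v_C-v$. The computation in (a) removes it.
\end{proof}

\begin{proofnote}
Part (a) is the simplification. Part (b) is the original calculation, included so that the original formulas are proved here too. Neither part uses any relation between $v$ and $v_C$. In particular, the two vectors need not come from the same block input.
\end{proofnote}

\subsection{Extension to Deep Networks}
\label{sec:deep}

That last observation means that the intermediate layers do not have to be kept in step.

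\begin{theorem}[Equivalence for a Network]
\label{thm:deep}
Run an unpatched $L$-layer transformer on $(C,x)$ and on $(\CY,x)$. Suppose that its last block is a Gemma block, and take $v,z,h,v_C,z_C,h_C,e$ from that block at the position of $x$. If the condition in either part of Theorem~\ref{thm:gemma} holds, then the corresponding patch to the last block alone is exact for the network.
\end{theorem}

\begin{proof}
The vector $v$ is computed before the last MLP, so the patch does not change it. Apply Theorem~\ref{thm:gemma} with $A$ standing for everything that precedes that MLP.
\end{proof}

\begin{proofnote}
Theorem~2 of \cite{gmgd} assumes condition (b) in every block, with the requirement $z\neq0$ left implicit and with $z$ evaluated after the earlier blocks have been patched. Its conclusion therefore follows from Theorem~\ref{thm:deep}, unless $z$ is exactly zero in the last block of the unpatched run. In that case we fall back on the original argument. Apply Theorem~\ref{thm:gemma}(b) to blocks $1,\dots,L$ in order, as the hypothesis permits. Each block, including the last, then outputs its full-context value.
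\end{proofnote}

\subsection{Algorithm for the Update}

Under condition (a), the proof gives the following procedure.
\begin{enumerate}
\item Run the network on $(C,x)$ and store the output $y_C$ of the last block at $x$.
\item Run it on $(\CY,x)$ and store the corresponding output $y_0$ and activation $h$.
\item Add $(y_C-y_0)\oslash h$ to the output scale of the last block.
\end{enumerate}

\section{A General Framework with One Controllability Property}
\label{sec:general}

We now consider any residual block
\begin{equation}
\label{eq:block}
T(C,x)=A(C,x)+g\big(f(A(C,x);\theta_f);\theta_g\big).
\end{equation}
Its activations with the reduced and the full context are
\[
v=A(\CY,x),\quad h=f(v;\theta_f),\qquad v_C=A(C,x),\quad h_C=f(v_C;\theta_f).
\]
The next two definitions are those of \cite{gmgd}, except that we also name the pointwise version of the second.

\begin{definition}[Input Controllability]
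The function $f$ is \textbf{input-controllable} if for all non-zero $u,u'$ there is $\theta_f'$ with $f(u;\theta_f')=f(u';\theta_f)$.
\end{definition}

\begin{definition}[Output Controllability]
\label{def:out}
The function $g$ is \textbf{output-controllable at $h$} if for every $\delta\in\R^d$ there is $\theta_g'$ with $g(h;\theta_g')=g(h;\theta_g)+\delta$. It is \textbf{output-controllable} if this holds at every $h\neq0$.
\end{definition}

\begin{theorem}[Unified Theorem without Input Controllability]
\label{thm:main}
In \eqref{eq:block}, let $A$ and $f$ be arbitrary and let $g$ be output-controllable at $h$. For every $y\in\R^d$, some patch to $\theta_g$ alone gives $T'(\CY,x)=y$. The choice $y=T(C,x)$ gives an exact patch.
\end{theorem}

\begin{proof}
Take $\delta=y-T(\CY,x)$ in Definition~\ref{def:out}. Neither $v$ nor $h$ depends on $\theta_g$, so
\[
T'(\CY,x)=v+g(h;\theta_g')=T(\CY,x)+\delta=y. \qedhere
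\]
\end{proof}

If $g$ is output-controllable and the activations are non-zero, then $g$ is output-controllable at $h$. So Theorem~\ref{thm:main} proves the unified theorem of \cite{gmgd}. That theorem does not list the activations it has in mind, however, and its proof needs only $v$, $v_C$ and $h_C$ to be non-zero. This strongest reading follows as well.

\begin{corollary}[{\cite[Theorem~3]{gmgd}}]
\label{cor:original}
If $f$ is input-controllable, $g$ is output-controllable, and $v,v_C,h_C$ are non-zero, then the block \eqref{eq:block} has an exact patch.
\end{corollary}

\begin{proof}
Fix $y=T(C,x)$. If $h\neq0$, apply Theorem~\ref{thm:main}. If $h=0$, first use input controllability to choose $\theta_f'$ with $f(v;\theta_f')=h_C\neq0$, and then apply it.
\end{proof}

\begin{proofnote}
In the exceptional case $h=0$ we patch both functions, as the original proof always does. The first patch now serves only to move the activation off zero, and any non-zero value would do. Section~\ref{sec:limits} shows that no proof can dispense with it in this case.
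\end{proofnote}

To apply Theorem~\ref{thm:main} to an architecture, we inspect only its last parameterized operation. Table~\ref{tab:patches} lists the four kinds considered in \cite{gmgd}. The pointwise definition matters for Gemma, since $m\odot h$ is not output-controllable at a non-zero $h$ that has a zero entry.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Component} & \textbf{Form of $g$} & \textbf{Condition} & \textbf{Complete patch}\\
\midrule
Bias & $c(h)+b$ & none & $\Delta b=e$\\
Matrix (Llama, Falcon) & $Wh$ & $h\neq0$ & $\Delta W=eh^\top/\|h\|^2$\\
Scale (Gemma) & $m\odot h$ & every $h_i\neq0$ & $\Delta m=e\oslash h$\\
Experts (Mixtral) & $\sum_j s_jW^{(j)}h^{(j)}$ & $Q\neq0$ & $\Delta W^{(j)}=s_j\,e\,(h^{(j)})^\top/Q$\\
\bottomrule
\end{tabular}
\caption{Exact patches in terms of $e=T(C,x)-T(\CY,x)$, all derived from Lemma~\ref{lem:rows}. In the last row, $f$ outputs the router gates $s_j$ and the expert activations $h^{(j)}$, and $Q=\sum_j s_j^2\|h^{(j)}\|^2$. All activations come from the reduced-context run.}
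\label{tab:patches}
\end{table}

The proof of Theorem~\ref{thm:main} uses nothing about $v$ and $h$ except that they do not depend on $\theta_g$. This settles the remaining architectural variations.
\begin{itemize}
\item \textbf{Gating, pre-normalization and routing} belong to $f$ and need no analysis. The two runs may even select different experts.
\item \textbf{Parallel blocks} have $h=f(x;\theta_f)$ in place of $f(v;\theta_f)$, and the proof is unchanged.
\item \textbf{Deep networks} are themselves of the form \eqref{eq:block}, with $A$ denoting everything before the last MLP.
\end{itemize}

\subsection{Limits of output-only patches}
\label{sec:limits}

Suppose that $g$ is output-controllable and that $g(0;\theta_g)=0$ for all $\theta_g$, as for a bias-free output matrix. If $h\neq0$, varying $\theta_g$ reaches every output in $\R^d$. If $h=0$, it reaches only $v$. Hence, when $T(C,x)\neq v$, an exact patch to $(\theta_f,\theta_g)$ exists \emph{if and only if} $f(v;\theta_f')\neq0$ for some $\theta_f'$. Input controllability is one way of securing this much weaker condition.

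The case $h=0$ can occur under the hypotheses of Corollary~\ref{cor:original}. Take $d=1$, $f(u;w)=\max(wu,0)$ and $g(h;a)=ah$, with $w=a=1$, $v=-1$ and $v_C=1$. The target is $2$, but while $w=1$ the reduced-context output is $-1$ for every $a$. So the inner function must be patched.

\section{Conclusion}

At a non-zero activation, the equivalence of context and parameter updates follows from one use of output controllability, applied to the output error. The matching of hidden activations, the lemmas on input controllability, the separate treatment of parallel blocks and the induction over layers can all be dropped. The proof also clarifies what the equivalence says. Every target is reachable, whether or not a context produces it, so information about in-context learning has to come from the form of a particular patch and cannot come from its existence.

\subsection{Limitations}
\begin{itemize}
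\item \textbf{One token at a time:} Like the patches of \cite{gmgd}, ours are exact for one token and one history.
\item \textbf{Internal states:} The output-only patch matches the output, as the theorem requires. The original patch also matches hidden activations, which may be useful for interpretation.
\item \textbf{Exact arithmetic:} We report no experiments and do not claim that our patches are smaller or more stable. Dividing by small entries of $h$ is delicate, and \cite{gmgd} observed numerical difficulties when only the last layer was patched.
\end{itemize}

\appendix

\section{Proof of Controllability for Standard Output Layers}
\label{app:proofs}

This appendix justifies Table~\ref{tab:patches}. None of the theorems depends on it.

\begin{lemma}[Output Controllability, Coordinate by Coordinate]
\label{lem:rows}
Suppose that $\theta_g=(w_1,\dots,w_d)$ and $g(h;\theta_g)_i=c_i+\langle w_i,a_i\rangle$, where the scalars $c_i$ and the vectors $a_i$ depend only on $h$. Then $g$ is output-controllable at $h$ if and only if every $a_i$ is non-zero. In that case the patch $\Delta w_i=\delta_i\,a_i/\|a_i\|^2$ shifts the output by $\delta$.
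\end{lemma}

\begin{proof}
If $a_i\neq0$, this patch changes coordinate $i$ by $\langle\Delta w_i,a_i\rangle=\delta_i$. If $a_i=0$, no patch changes that coordinate.
\end{proof}

Table~\ref{tab:patches} is the case $\delta=e$ with the following choices.
\begin{itemize}
\item \textbf{Bias:} $w_i=b_i$ and $a_i=1$.
\item \textbf{Matrix:} $w_i$ is the $i$th row of $W$, and $a_i=h$.
\item \textbf{Scale:} $w_i=m_i$ and $a_i=h_i$.
\item \textbf{Experts:} $w_i$ concatenates the $i$th rows of the $W^{(j)}$, and $a_i$ concatenates the vectors $s_jh^{(j)}$, so that $\|a_i\|^2=Q$.
\end{itemize}
For a mixture of arbitrary output-controllable experts, it is enough to pick one expert with $s_j\neq0$ and shift its output by $\delta/s_j$.

\end{document}
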